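# How Deep Is the Thorn? The Sharp Price of MLE for Evaluation Aggregation Under Levels of Expertise

Claude

*Autonomous unpublished manuscript*

***Abstract*—When evaluators of several expertise levels answer the same questions, one can estimate the answers and the evaluators' accuracies by jointly maximizing the Dawid-Skene likelihood. Rastogi, Stelmakh, Shah and Balakrishnan showed that this estimator (MLE) is asymptotically inadmissible for one expert and two non-experts. We ask by what factor it can be beaten. We prove that its limiting risk is at most a universal constant times the risk of an oracle that knows all accuracies, for every panel and all accuracies. We then find the sharp factor as the oracle risk tends to zero. It is $5/2$ over all panels, $e-1$ for one expert with any fixed number $k\ge2$ of non-experts, and $1$ when the top level has at least two members. The factor $5/2$ is also sharp in the classical one-coin model without expertise information.**

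***Index Terms*—MLE, oracle inequality, crowdsourcing, Neyman-Scott problems**

## I. Introduction

Review panels and labeling teams often mix a few experts with several less experienced members. A standard model for their answers is that of Dawid and Skene [4], adapted so that accuracy depends on the expertise level [12]. Maximizing its likelihood jointly over answers and accuracies gives the estimator that we call the MLE.

Rastogi et al. [13] analyzed the MLE for one expert and two non-experts. They showed that it can keep following the expert when majority vote is better, however many questions are observed, and that a plug-in estimator asymptotically dominates it. This leaves the severity of the defect open. Large or accurate panels make errors very rare, and an estimator with persistently wrong weights might then err far more often than necessary. We therefore ask: *by what factor can the risk of the MLE exceed the best possible risk, and how does this factor depend on the panel?*

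The MLE has one parameter per question, so this is a Neyman-Scott problem [10]. Bryant and Williamson [2] showed that such classification likelihood estimates are asymptotically biased, and noted that it is hard to tell when the bias is severe. Kearns et al. [8] studied the bias of hard assignments through entropy decompositions, a viewpoint we also use. Das Sarma et al. [3] studied the computation of the global maximizer, and Gu and Xu [7] proved consistency of joint MLEs when the number of observations per latent label diverges.

The sharper guarantees in crowdsourcing concern other estimators. These include EM for the marginal likelihood [6], [14], and plug-in rules, which attain the exact error exponent when the accuracies are estimated well [5]. The optimal risk itself is estimated in [1], [9]. We know of no earlier constant-factor comparison between the risk of the joint MLE and the optimal risk.

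We prove such a comparison uniformly over the number of evaluators, the number of levels and the accuracies. We also determine the *price* of the MLE, its worst ratio to the optimal risk as that risk tends to zero. Table I lists the results.

**Table I: Exact price of the MLE.**

| Class of panels | Price |
|---|---|
| At least two evaluators at the top level | $1$ |
| One expert and $k$ non-experts, any fixed $k\ge2$ | $e-1\approx1.718$ |
| One evaluator at the top level, at least two at the second | $1/(1-(3-2\sqrt2)e)\approx1.874$ |
| All panels | $5/2$ |

## II. Problem Setup

There are $m$ questions with answers $x_i^*\in\{\pm1\}$. A *panel* $(n_1,n_2,\dots)$ lists the sizes of the expertise levels, highest first. Its $n\ge3$ evaluators are numbered in that order. Let
$$\mathcal Q=\{r\in[0,1/2]^n: r_1\le\dots\le r_n,\ r\text{ is constant on each level}\}.$$
The evaluation $y_{ij}$ equals $-x_i^*$ with probability $q_j$ and $x_i^*$ with probability $p_j=1-q_j$, independently over $(i,j)$. The vector $q\in\mathcal Q$ is unknown, and $q_1>0$. The panel analyzed in [13] is $(1,2)$.

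Write $P_r$ for the product law on $\{\pm1\}^n$ under which coordinate $j$ is $-1$ with probability $r_j$. Throughout, $Y\sim P_q$. Logarithms are natural, $h$ is the binary entropy, and $\operatorname{logit}t=\log\frac t{1-t}$.

**Evaluation metric:** The risk $R_m(\hat x)$ is the expected fraction of wrong answers, maximized over $x^*$.

**Oracle:** Given $q$, the optimal rule is $\operatorname{sign}(w\cdot y_i)$ with $w_j=\log(p_j/q_j)$ [11]. Its risk is
$$R^*=R^*(q)=\tfrac12\sum_y\min\{P_q(y),P_q(-y)\}.$$
This is the Bayes risk for uniformly random answers, so every estimator has $R_m\ge R^*$.

**Maximum likelihood estimator (MLE):** The MLE maximizes $\prod_iP_r(x_iy_i)$ over $x\in\{\pm1\}^m$ and $r\in\mathcal Q$. Any maximizing $r$ may be used, and ties in $x_i$ go to evaluator 1. We set $R_{\rm MLE}=\limsup_mR_m(\hat x_{\rm MLE})$.

**Price:** The price of a class of panels is the limit, as $a\downarrow0$, of the supremum of $R_{\rm MLE}/R^*$ over panels in the class and vectors $q$ with $R^*\le a$.

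## III. Main Result

### A. The limiting MLE

Maximizing out the answers leads to the population objective
$$F(r)=\mathbb E\big[-\log\max\{P_r(Y),P_r(-Y)\}\big].$$
On $\mathcal Q$ it is finite exactly when $r_2>0$. For such $r$, let $v_j=\log\frac{1-r_j}{r_j}\in[0,\infty]$ and $f_r=\operatorname{sign}(v\cdot Y)$, with a fair coin at ties. The risk of this rule is $\rho(r)=\mathbb P(f_r=-1)$. For a random sign $g$, let $H(g)=\sum_jh(\mathbb P(Y_j\ne g))$.

**Lemma 1.** *Let $r$ minimize $F$ over $\mathcal Q$.*

*(a) We have $r_j=\mathbb P(Y_j\ne f_r)$ for every $j$, and $H(f_r)\le H(f_{r'})$ for all $r'\in\mathcal Q$ with $r_2'>0$.*

*(b) If $v\cdot y=0$, then $y$ sums to zero on every level.*

*(c) Every limit point of $R_m(\hat x_{\rm MLE})$ lies between the least and the greatest value of $\rho$ over the minimizers of $F$.*

### B. The price of MLE

Put $\lambda=(3-2\sqrt2)e\approx0.466$.

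*a) Negative result:* The following panels force a loss.

**Theorem 1.** *The panel $(1,1,1)$ has price at least $5/2$. Each panel $(1,k)$ with $k\ge2$ has price at least $e-1$. The class of all panels $(1,k)$ has price at least $1/(1-\lambda)$.*

*b) Positive result:* These examples are the worst possible.

**Theorem 2.** *There is a universal constant $C$ such that, for every panel and every $q$,*
$$R_{\rm MLE}\le cR^*+C(R^*)^{7/6},\qquad c=\begin{cases}1&n_1\ge2,\\ 1/(1-\lambda)&n_1=1,\ n_2\ge2,\\ 5/2&n_1=n_2=1.\end{cases}\tag{1}$$
*In particular, $R_{\rm MLE}\le(C+5/2)R^*$. Moreover, each panel $(1,k)$ has price at most $e-1$.*

The two theorems give Table I. The upper bound survives when no ranking of the evaluators is supplied.

**Corollary 1.** *Let $q\in(0,1/2)^n$ with $n\ge3$, and maximize the likelihood over all $r\in[0,1/2]^n$. Then (1) holds with $c=5/2$, and this constant is sharp.*

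**Remark 1.** The remainder in (1) cannot be dropped. For the panel $(1,2)$ with every $q_j=0.145$, following the expert gives $H\approx1.120$, while majority vote gives $H\approx1.124$. The limiting MLE thus follows the expert, and $R_{\rm MLE}/R^*\approx2.54$.

**Remark 2.** Global maximization matters. If $n_1=1$, copying evaluator 1 and setting $r_1=0$ is a fixed point of alternating maximization. Its risk $q_1$ can be arbitrarily many times $R^*$.

### C. Proof sketch for Theorem 1 and Theorem 2

*a) Negative result:* In each example only two rules compete, and we compare their values of $H$.

*b) Positive result:* Let $\rho$ be the risk of the limiting MLE.

*Step 1.* Its residuals are within relative entropy $2R^*$ of a product law. Consequently $\rho$ is small when $R^*$ is, and at most two evaluators have error probability below $\sqrt\rho/4$.

*Step 2.* The fitted weights of all other evaluators are accurate enough to cost only $O(\rho^{7/6})$ in total.

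*Step 3.* What remains is a mixture problem with one unknown proportion, for which we prove a sharp inequality.

## IV. Proofs

### A. Proof of Lemma 1

For every random sign $g$,
$$F(r)\le\mathbb E[-\log P_r(gY)],\tag{2}$$
with equality for $g=f_r$. The right side is a sum of cross-entropies. Its unique minimizer over $[0,1]^n$ is $d(g)=(\mathbb P(Y_j\ne g))_j$, and its minimum is $H(g)$.

(a) It suffices to show that $d(f_r)\in\mathcal Q$ for every $r\in\mathcal Q$ with $r_2>0$. Indeed, then $\min_{\mathcal Q}F\le H(f_r)\le F(r)$, and the second inequality is strict unless $r=d(f_r)$.

By symmetry, $d(f_r)$ is constant on levels. For $i<j$, let $S=\sum_{l\ne i,j}v_lY_l$ and $\psi(t)=\mathbb E\operatorname{sign}(t+S)$, with $\operatorname{sign}0=0$. The variable $S$ stochastically dominates a symmetric variable, so $\psi(t)\ge\max\{0,\psi(-t)\}$ for $t\ge0$. Hence
$$\mathbb E[(Y_i-Y_j)f_r]=2p_iq_j\psi(v_i-v_j)-2p_jq_i\psi(v_j-v_i)\ge0.$$
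Omitting only coordinate $j$ from $S$ gives likewise $\mathbb E[Y_jf_r]=p_j\psi(v_j)-q_j\psi(-v_j)\ge0$. Thus $d(f_r)\in\mathcal Q$.

(b) We may assume that $v$ is finite. Then $F=\sum_j\log(2\cosh(v_j/2))-\frac12\mathbb E|v\cdot Y|$. Let $u$ indicate the top $k$ levels. The direction $u$ is feasible, and by (a) the right derivative of $F$ along it is $-\frac12\mathbb E[|u\cdot Y|;v\cdot Y=0]$. This derivative is nonnegative and $P_q$ has full support. So every tie satisfies $u\cdot y=0$, for every $k$.

(c) The empirical frequency of each pattern $x_i^*y_i$ converges to its positive probability. The integrand of $F$ is nonnegative, so the empirical objective is $(1+o_P(1))F$ uniformly on $\mathcal Q$. By compactness, the fitted vector approaches the set of minimizers of $F$.

By (b), a vector sufficiently near a minimizer induces the same decisions as that minimizer. Given that all level sums vanish, evaluator 1 is correct with probability $1/2$, like the coin. The law of large numbers now gives (c), uniformly in $x^*$. ∎

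### B. Preliminary bounds

Fix a minimizer $r$, and write $f=f_r$ and $\rho=\rho(r)$.

Let $U=(Y_1Y_j)_j$, and let $\xi$ be an independent uniform variable. A *rule* is a sign $g=Y_1(1-2\cdot\mathbf 1_A)$, where $A$ is determined by $(U,\xi)$. Thus $A$ is the event that evaluator 1 is overruled. Set
$$\eta=\mathbb P(Y_1=-1\mid U),\qquad L=\operatorname{logit}\eta=-Y_1(w\cdot Y).$$
Both $f$ and the oracle $f^*$ are rules, and the oracle has $A^*=\{L>0\}$. The risk of a rule is
$$\mathbb P(g=-1)=\mathbb E[1-\eta;A]+\mathbb E[\eta;A^c]=R^*+\mathbb E[\tanh(|L|/2);A\triangle A^*].\tag{3}$$
Since $\mathbb Ef\ge0$, we have $R^*\le\rho\le1/2$.

Let $\theta_j=1-2q_j$, $T=\sum_j\theta_j^2$ and $c_j=\operatorname{Cov}(Y_j,f)$. Lemma 1(a) and Bessel's inequality give
$$|r_j-q_j|\le\rho,\qquad r_j-q_j=\rho\theta_j-\frac{c_j}2,\qquad\sum_j\frac{c_j^2}{4p_jq_j}\le4\rho(1-\rho).\tag{4}$$

**Lemma 2.** *We have $T\le8\log(5/\rho)$, $\ \rho\le15(q_3+\rho)^2$, and $\ 8R^*\ge\rho^{4T+4}$.*

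*Proof.* Let $M(y)=P_q(y)+P_q(-y)$. The residual $Z=fY$ has law $\nu=\chi M$, where $\chi(z)$ is $1$, $1/2$ or $0$ as $v\cdot z$ is positive, zero or negative. Since $F(r)\le F(q)$ and $-\log(1-t)\le2t$ on $[0,1/2]$,
$$\mathrm{KL}(\nu\|P_r)\le\mathbb E\log\frac{M(Z)}{P_r(Z)}\le\mathbb E\log\frac{M(Y)}{\max\{P_q(Y),P_q(-Y)\}}\le2R^*.\tag{5}$$
For any set $B$, the variational formula for relative entropy gives $\nu(B)\le\mathrm{KL}(\nu\|P_r)+\log(1+(e-1)P_r(B))$. If $f=-1$ and $-Y\in B$, then $Z\in B$. Therefore
$$\rho\le\mathbb P(-Y\notin B)+2R^*+2P_r(B).\tag{6}$$

For $B=\{\theta\cdot z\le-T/2\}$, Hoeffding's inequality bounds each of $\mathbb P(-Y\notin B)$, $R^*$ and $P_r(B)$ by $e^{-T/8}$. For $B=\{z_1+z_2+z_3<0\}$, each is at most $3(q_3+\rho)^2$. Here we bound $R^*$ by the risks of $\operatorname{sign}(\theta\cdot Y)$ and $\operatorname{sign}(Y_1+Y_2+Y_3)$, respectively. This proves the first two claims.

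By Jensen's inequality, the second expression in (5) is at least $-\log\sum_z\chi(z)P_r(z)=-\log(1-R^*(r))$. Hence $R^*(r)\le2R^*$.

Since $\rho\le q_1+r_1$, some $s\in\{q,r\}$ has all coordinates at least $\rho/2$. The numbers $t_j=(1-2s_j)^2$ then lie in $[0,1-\rho]$, and by (4) their sum is at most $2T+2$. Concavity of the logarithm gives $1-t_j\ge\rho^{2t_j}$. Finally, by Cauchy-Schwarz,
$$8R^*\ge4R^*(s)\ge\Big(\sum_y\sqrt{P_s(y)P_s(-y)}\Big)^2=\prod_j(1-t_j)\ge\rho^{4T+4}.\qquad∎$$

For any fixed $\rho_0>0$, Lemma 2 bounds $R^*$ away from zero whenever $\rho\ge\rho_0$. In that range $\rho\le C(R^*)^{7/6}$ for a large $C$. So, in proving (1), we may assume that $\rho$ is below a small universal constant. Then $q_3\ge\sqrt\rho/4$. In the rest of the proof of (1), all implied constants are universal. Put $\kappa=\rho^{3/5}$.

**Lemma 3.** *Suppose that $q_j\ge\kappa/4$ for all $j\in J$, and let $N=\sum_{j\in J}(v_j-w_j)Y_j$. Every event $B$ with $\mathbb P(B)\le2\rho$ satisfies $\mathbb E[|N|;B]=O(\rho^{6/5}\log(1/\rho))$.*

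*Proof.* Let $\Delta_j=v_j-w_j$. As $|r_j-q_j|\le\rho\le q_j/2$, we have $|\Delta_j|\le4|r_j-q_j|/q_j=O(\rho^{2/5})$. By (4) and Lemma 2,
$$V:=\sum_{j\in J}q_j\Delta_j^2=O(\rho^2T/\kappa+\rho)=O(\rho).$$
Cauchy-Schwarz gives $|\mathbb EN|\le\sqrt{4VT/\kappa}=O(\rho^{1/5}\sqrt T)$. By independence,
$$\mathbb E(N-\mathbb EN)^4=O\big(V^2+V\max_{j\in J}\Delta_j^2\big)=O(\rho^{9/5}).$$
Hölder's inequality yields $\mathbb E[|N|;B]\le2\rho|\mathbb EN|+O(\rho^{9/20}\rho^{3/4})$, as required. ∎

### C. One unknown proportion

The next lemma, whose notation is local, supplies the sharp constants. Let $\eta$ take finitely many values in $(0,1)$ on an atomless probability space. Put $\pi=\mathbb E\eta$, $L=\operatorname{logit}\eta$, $A^*=\{L>0\}$, and
$$\mathcal E(A)=\mathbb E[1-\eta;A]+\mathbb E[\eta;A^c],\qquad\Psi(A)=\mathbb E[L-\operatorname{logit}\pi;A]-h(\mathbb P(A)).$$

**Lemma 4.** *Let $\pi$, $\mathbb P(A^*)$ and $\mathbb P(A)$ be at most $1/2$. Suppose that $\Psi(A')\le\Psi(A)+\gamma$ whenever $\mathbb P(A')\le1/2$ and $\mathcal E(A')\le\mathcal E(A)$. Then, with $\mathcal E=\mathcal E(A)$,*
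$$\mathcal E-\mathcal E(A^*)\le\min\{3/5,\ \lambda+\mathcal E,\ \mathcal E/\pi\}\,\mathcal E+46\gamma.$$

*Proof.* Let $s=\mathbb P(A)$ and $s^*=\mathbb P(A^*)$. Choose $\tau$ and an event $A^\circ$ of probability $s$ with $\{L>\tau\}\subseteq A^\circ\subseteq\{L\ge\tau\}$. We have $\mathcal E(A)=\pi+s-2\mathbb E[\eta;A]$, and $\eta$ is an increasing $\frac14$-Lipschitz function of $L$. Therefore
$$0\le\mathcal E(A)-\mathcal E(A^\circ)\le\tfrac12\mathbb E[|L-\tau|;A\triangle A^\circ]=\tfrac12\big(\Psi(A^\circ)-\Psi(A)\big)\le\gamma/2.$$
At a cost of $\gamma/2$, we may thus replace $A$ by $A^\circ$. Now $A$ and $A^*$ are nested, and still $\Psi(A^*)\le\Psi(A)+\gamma$.

Let $B=A\triangle A^*$ and $\alpha=\mathbb P(B)$, which we may assume positive. Let
$$G=\mathcal E-\mathcal E(A^*)=\mathbb E[\tanh(|L|/2);B].$$
Write $\Lambda(t)$ for the relative entropy of $\mathrm{Ber}(t)$ from $\mathrm{Ber}(\pi)$. Up to a constant, $\Psi(A)=\mathbb E[L;A]+\Lambda(s)$, so
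$$\mathbb E[|L|;B]\le I+\gamma,\qquad I:=\Lambda(s)-\Lambda(s^*)=\int_{s^*}^s(\operatorname{logit}t-\operatorname{logit}\pi)\,dt.\tag{7}$$
Since $|s-\pi|\le\mathcal E$ and $\Lambda(s)\le2(s-\pi)^2/\pi$, we get $G\le\mathcal E^2/\pi+\gamma/2$. For the other two bounds we consider two cases.

*Case 1: $A\subseteq A^*$.* By (7) and Jensen's inequality, $G\le G_0+\gamma/2$, where $G_0=\alpha\tanh(I/(2\alpha))$.

Let $d=\max\{\pi-s,\alpha/2\}$. Then $d\le\mathcal E$ and $s+d\le1/2$. The function
$$t\mapsto\int_0^\alpha\big(\operatorname{logit}(t+d)-\operatorname{logit}(t+z)\big)\,dz$$
is at least $I$ at $t=s$. It is nonincreasing on $[0,s]$, because $d\ge\alpha/2$ and $\operatorname{logit}'$ is convex and decreasing on $(0,1/2]$. Evaluating at $t=0$ gives $I\le\alpha\operatorname{logit}d+h(\alpha)$. Hence
$$G_0\le\alpha\,\frac{d\phi-\alpha(1-d)}{d\phi+\alpha(1-d)},\qquad\phi=(1-\alpha)^{-(1-\alpha)/\alpha}.\tag{8}$$
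The right side increases with $\phi$.

Using $\phi\le e$ and writing $a=ed/(1-d)$, we obtain
$$G_0\le\frac{\alpha(a-\alpha)}{a+\alpha}\le(3-2\sqrt2)a=\frac{\lambda d}{1-d}\le(\lambda+\mathcal E)\mathcal E.$$

We also have $\phi\le3-2\alpha$ on $(0,1/2]$. Indeed, equality holds at $1/2$, and
$$\frac{d}{d\alpha}\log\frac{3-2\alpha}\phi=-\frac2{3-2\alpha}+\sum_{i\ge0}\frac{\alpha^i}{i+2}\le-\frac23-\frac{4\alpha}9+\frac58+\frac\alpha3<0.$$
Substituting into (8), we get $G_0\le3d/5\le3\mathcal E/5$ provided that
$$(3d-2\alpha)^2+\alpha^2+d\alpha(5\alpha-9d)\ge0\quad\text{on }[0,1/2]^2.$$
Along a ray $t(d,\alpha)$, this polynomial divided by $t^2$ is affine in $t$ and positive at $t=0$. So it suffices to check the edges $d=1/2$ and $\alpha=1/2$. There it equals $\frac34(1-2\alpha)(3-5\alpha)$ and $\frac14(1-2d)(5-9d)$, respectively, and both are nonnegative.

*Case 2: $A\supseteq A^*$.* Put $u=\mathbb E[\eta;B]$ and $b=\mathbb E[1-\eta;A^*]$. Then
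$$\alpha=G+2u,\qquad b\le s^*/2,\qquad\pi\ge u+s^*-b,\qquad\mathcal E(A^*)\ge u+b.$$
If $G\le0.8(u+b)$, then $G\le\frac49\mathcal E\le\lambda\mathcal E$ and we are done. Assume otherwise.

Let $\bar t=s^*+\alpha/2$, so that $\bar t-\pi\le G/2+b$. From $s^*+\alpha\le1/2$ we get $1-\bar t\ge3/4-s^*/2$ and $u+s^*/2\le1/4$. Therefore
$$\pi(1-\bar t)\ge(u+s^*/2)(3/4-s^*/2)\ge(3u+s^*)/4\ge(3u+2b)/4.$$
Concavity of logit on $(0,1/2]$ now gives
$$e^{I/\alpha}\le1+\frac{\bar t-\pi}{\pi(1-\bar t)}\le1+\frac{2G+4b}{3u+2b}\le1+0.95\,\frac Gu.$$
The last step uses $G>0.8(u+b)$ and $0.85u^2-2.25ub+1.9b^2\ge0$.

On the other hand, Jensen's inequality gives $\mathbb E[|L|;B]\ge\alpha\log(1+G/u)$. Since $G/u\ge0.8$, (7) implies $\gamma\ge\alpha\log(1.8/1.76)$. Thus $G\le\alpha\le45\gamma$. ∎

### D. Proof of inequality (1)

By Lemma 1(c), it suffices to bound $\rho$. Let $A=\{f\ne Y_1\}$. For $J$ and $N$ as in Lemma 3, put $W=\sum_{j\in J}w_jY_j$ and $\ell=-Y_1W$.

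Consider a rule $g$ with overruling event $A'$ and risk at most $\rho$. Then $\mathbb P(A\triangle A')\le2\rho$. Define $r'_j=r_j$ for $j\in J$, and $r_j'=\mathbb P(Y_j\ne g)$ otherwise. Up to a term independent of $g$,
$$\mathbb E[-\log P_{r'}(gY)]=\sum_{j\notin J}h(r_j')-\mathbb E[\ell;A']+\mathbb E[Y_1N;A'].$$
For $g=f$ the left side is $F(r)$. So, whenever $r'\in\mathcal Q$, (2) and Lemma 3 give
$$\mathbb E[\ell;A']-\sum_{j\notin J}h(r'_j)\le\mathbb E[\ell;A]-\sum_{j\notin J}h(r_j)+O(\rho^{7/6}).\tag{9}$$

*Case A: $q_1\ge\kappa/4$.* Take $J=\{1,\dots,n\}$. The event $\{f\ne f^*\}$ has probability at most $2\rho$, and on it $|L|\le|N|$. By (3) and Lemma 3, $\rho-R^*=O(\rho^{7/6})$.

*Case B: $q_1<\kappa/4$ and $q_2\ge\kappa$.* Here $n_1=1$. Take $J=\{2,\dots,n\}$. Every $g$ as above has $r_1'\le q_1+\rho\le r_2$, so $r'\in\mathcal Q$.

In the notation of Lemma 4, $\pi=q_1$ and $L-\operatorname{logit}\pi=\ell$. Both $\mathbb P(A)$ and $\mathbb P(A^*)$ are at most $q_1+\rho\le1/2$. Thus (9) is the hypothesis of that lemma, and
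$$\rho-R^*\le\min\{\lambda,\rho/q_1\}\,\rho+O(\rho^{7/6}).\tag{10}$$

*Case C: $q_1<\kappa/4$ and $q_2<\kappa$.* Since $q_3\ge\sqrt\rho/4>\kappa$, either $n_1=2$ or $n_1=n_2=1$. Take $J=\{3,\dots,n\}$. Let $D=\{Y_1\ne Y_2\}$ and $\mu=\mathbb P(D)\le2\kappa$.

We first show that $D^c$ contributes little. We have $\mathbb P(Y_1=Y_2=-1)\le\kappa^2$. If $Y_1=Y_2=1$ and $f=-1$, then $|N|>1$ or $W\le1-v_1-v_2$. Lemma 3 bounds $\mathbb P(|N|>1,f=-1)$. Since $\mathbb Ee^{-W}=1$, the other alternative has probability at most $e^{1-v_1-v_2}=O(\kappa^2)$. Thus both $\mathbb P(f=-1,D^c)$ and $\omega:=\mathbb P(Y_1=Y_2\ne f)$ are $O(\rho^{6/5}\log(1/\rho))$.

If $n_1=2$, then $(v-w)\cdot Y=N$ on $D$. The argument of Case A, applied on $D$, gives $\rho-R^*=O(\rho^{7/6})$.

If $n_1=n_2=1$, we apply Lemma 4 conditionally on $D$. Now $\pi=q_1p_2/\mu\le1/2$, and again $L-\operatorname{logit}\pi=\ell$. Since $\mathbb P(W<0)\le\mathbb P(W>0)$,
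$$\mathbb P(A^*\mid D)\le\mathbb P(\ell>0\mid D)=\pi\mathbb P(W>0)+(1-\pi)\mathbb P(W<0)\le1/2.$$

Let $g$ agree with $f$ outside $D$, and put $s'=\mathbb P(A'\mid D)$. Then
$$r'_1=\mu s'+\omega,\qquad r_2'=\mu(1-s')+\omega.$$
Taking $g=f$ and using $r_1\le r_2$ shows that $\mathbb P(A\mid D)\le1/2$. Whenever $s'\le1/2$ we have $r'\in\mathcal Q$, because $\mu+\omega\le3\kappa\le r_3$. Subadditivity of $h$ and the expansion $h(t)=t\log(e/t)+O(t^2)$ give
$$h(r'_1)+h(r'_2)=\mu h(s')+\mu\log(e/\mu)+O(\mu^2+h(\omega)),$$
where the error is $O(\rho^{7/6})$ uniformly in $s'$.

If the conditional risk of $g$ is at most that of $f$, its total risk is at most $\rho$. So (9) gives the hypothesis of Lemma 4 with $\mu\gamma=O(\rho^{7/6})$. Multiplying the conclusion by $\mu$ and adding the contribution of $D^c$ yields
$$\rho-R^*\le\tfrac35\rho+O(\rho^{7/6}).$$

Collecting the cases that each type of panel allows, we have $\rho\le cR^*+O(\rho^{7/6})$. For small $\rho$ this implies $\rho\le3R^*$, and hence $\rho\le cR^*+O((R^*)^{7/6})$. ∎

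### E. Proof of Theorem 1 and the last claim of Theorem 2

*The panel $(1,1,1)$.* Take $q=(\varepsilon,\varepsilon,a)$ with $a\in(1/5,1/2)$ fixed and $\varepsilon\to0$. By Lemma 1(b), $f$ is either $Y_1$ or the majority vote.

Let $\mu=2\varepsilon(1-\varepsilon)$ and $a'=\mathbb P(Y_1=Y_2\ne Y_3)=a+O(\varepsilon)$. The disagreement vectors of the two rules are $(0,\mu,a'+\mu/2)$ and $(\mu/2,\mu/2,a')$. Thus
$$H(\text{majority})-H(Y_1)=\frac\mu2\Big(\log\frac{4a}{1-a}+o(1)\Big)>0.$$
By Lemma 1, $R_{\rm MLE}=\varepsilon$, whereas majority vote shows that $R^*\le2a\varepsilon+\varepsilon^2$. Letting $\varepsilon\to0$ and then $a\downarrow1/5$ gives the ratio $5/2$.

*The panels $(1,k)$.* Write $q_2=\varepsilon$, $q_1=t\varepsilon^k$ and $\beta=(1-\varepsilon)^k$. Let $g_i$ overrule the expert when at least $i$ non-experts dissent, so that $g_{k+1}=Y_1$. Both $f$ and $f^*$ have this form. The risk of $g_{k+1}$ is $q_1$, and that of $g_k$ is $q_1(1-\beta)+p_1\varepsilon^k$.

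Let $\varepsilon\to0$ with $t$ and $k\varepsilon$ bounded. Every $g_i$ with $i<k$ has risk at least $\varepsilon^{k-1}/2$, while Section IV-D gives $\rho=O(R^*)=O(\varepsilon^k)$. So eventually $f,f^*\in\{g_k,g_{k+1}\}$. Both rules arise from points of $\mathcal Q$.

The non-experts dissent unanimously with probability $\alpha=(1+o(1))(1+t\beta)\varepsilon^k$. Passing from $g_{k+1}$ to $g_k$ raises the expert's disagreement rate from $0$ to $\alpha$. It lowers each other rate, which is $\varepsilon+O(\varepsilon^k)$, by $\alpha$. By the mean value theorem,
$$H(g_k)-H(g_{k+1})=h(\alpha)-\alpha\Big(\log\frac\beta{\varepsilon^k}+o(1)\Big)=\alpha\Big(\log\frac e{\beta(1+t\beta)}+o(1)\Big).\tag{11}$$
If $\beta(1+t\beta)$ tends to a limit below $e$, then eventually every minimizer has $f=Y_1$, and
$$R^*/R_{\rm MLE}\le1-\beta+1/t.$$

For fixed $k$ we have $\beta\to1$, and letting $t\uparrow e-1$ gives the lower bound $e-1$. For the class of all $(1,k)$, let $k\to\infty$ with $\beta=e(1-1/\sqrt2)$ fixed, and then let $t\uparrow(e-\beta)/\beta^2$. The right side tends to $1-\lambda$. This proves Theorem 1.

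*The upper bound for fixed $k$.* Take a sequence of parameters and minimizers with $R^*\to0$ along which $\rho/R^*$ has a limit greater than 1. Case C is impossible for this panel, and Case A would give the limit 1. So (10) eventually applies, and it forces $q_1=O(\rho)=O(R^*)$.

Every rule $g_i\ne Y_1$ has risk at least $\varepsilon^k/2$. If $\varepsilon$ stayed away from zero along a subsequence, we would have $f=f^*=Y_1$ there eventually, a contradiction. Hence $\varepsilon\to0$.

Comparison with $g_k$ now gives $q_1=O(k\varepsilon q_1+\varepsilon^k)$, so $t$ is bounded. Pass to a subsequence with $t\to t_0$. The two candidate risks are $t\varepsilon^k$ and $(1+o(1))\varepsilon^k$. By (11), $f$ has the first when $t_0<e-1$ and the second when $t_0>e-1$. In either case, and also when $t_0=e-1$, the limit of $\rho/R^*$ is at most $e-1$. ∎

### F. Proof of Corollary 1

Let $r$ minimize $F$ over $[0,1/2]^n$. At most one $v_j$ is infinite. Also $v\ne0$, since $(0,\frac12,\dots,\frac12)$ improves on $(\frac12,\dots,\frac12)$. As in Lemma 1(a),
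$$1-2r_j=\mathbb E[Y_jf_r]\ge(p_j-q_j)\psi(v_j).$$
The right side is positive, because $v\ne0$ and all coordinates of $Y$ have positive mean. Thus every $v_j$ is positive.

Suppose that $q_i<q_j$ but $d=v_j-v_i>0$. Let $S=\sum_{l\ne i,j}v_lY_l$. Exchanging $r_i$ and $r_j$ lowers $F$ by
$$(q_j-q_i)\,\mathbb E\big[\max\{-d,\min\{S,d\}\}\big],$$
where the case of an infinite weight follows by continuity. The integrand is a nonconstant, odd, nondecreasing function of independent signs with positive means. Its expectation is therefore positive, a contradiction.

We can thus relabel the evaluators so that both $q$ and $r$ are nondecreasing. Then $r$ minimizes $F$ for the panel $(1,\dots,1)$, so Lemma 1(b) and our bound on $\rho(r)$ apply. The proof of Lemma 1(c) is unchanged. The example $(\varepsilon,\varepsilon,a)$ of Section IV-E shows sharpness. ∎

## V. Conclusion

The MLE for evaluation aggregation is always within a universal factor of the oracle as the number of questions grows. When errors are rare, the sharp factor is $5/2$, and a loss at leading order requires a single evaluator at the top level. For the panels with one expert and two, three or five non-experts considered in [13], the factor is exactly $e-1$.

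We have not determined the best constant valid at all noise levels, which exceeds $5/2$ by Remark 1. It also remains open how many questions are needed before the bound takes effect, and whether it extends to asymmetric errors or to more than two answers.
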